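# On the Price of Monotonicity in Kernel Target Alignment for Non-linear Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature selection path supplies a feature set for every budget $k$. It is monotone if a feature discarded at one budget stays discarded at all smaller budgets. We determine how good an efficiently computable monotone path can be in the worst case. A feature set is scored by the largest squared normalized kernel target alignment of a conic combination of its kernels.

The answer is a constant $c^*$, defined by an explicit minimax problem, with $0.45<c^*<0.467$. For every $\varepsilon>0$ and arbitrary positive semidefinite base kernels, a randomized polynomial time algorithm finds one monotone path whose expected score at every budget is at least $c^*-\varepsilon$ times that of the best subset. A deterministic algorithm attains this ratio simultaneously at all budgets above a constant depending only on $\varepsilon$. The ratio $c^*+\varepsilon$ is impossible in polynomial time unless P = NP (NP = RP for randomized algorithms), even with binary labels and one Gaussian kernel per feature.

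Without monotonicity, the ratio $1/2$ is attainable in polynomial time. Without the time limit, a random monotone path attains $0.564$ in expectation. Under the same complexity assumptions, the two requirements together therefore cost strictly more than either alone.

## 1. Introduction

The number of features that an application can afford is seldom known in advance, so one wants a good feature set of every size. Jawanpuria, Varma and Nath (2014) approached this problem through Multiple Kernel Learning (MKL) with one kernel per feature. They conjectured that, in certain $l_p$ regularized formulations, the selected set only shrinks as $p$ decreases. They proved this for a family of Kernel Target Alignment (KTA) formulations, and used it to discard features permanently while following the path.

Their family is monotone because it treats the kernels separately, which also makes it blind to redundancy. The normalized alignment of Cortes et al. (2012) accounts for redundancy but lies outside the family. This raises a question about all formulations at once: if a path must be both monotone and efficiently computable, how much normalized alignment must it give up?

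We answer this question. The table gives the best worst-case ratio between the expected score of a path and the score of the best subset of the same size. The right column holds up to an arbitrarily small error and assumes NP ≠ RP.

| | Unlimited time | Polynomial time |
|---|---|---|
| Arbitrary path | $1$ | $1/2$ |
| Monotone path | at least $0.564$ | $c^*\in(0.45,\,0.467)$ |

The bottom right entry is the subject of this paper. It has no counterpart for monotone submodular scores, where the greedy algorithm produces nested sets and is also optimal among polynomial time algorithms.

The paper makes three contributions: (a) it reduces the problem to a scheduling problem involving no kernels, and bounds its value $c^*$ (Theorem 1); (b) it gives algorithms with ratio $c^*-\varepsilon$, in expectation at every budget or deterministically at all large budgets, with no assumption on the correlations between features (Theorem 2); and (c) it proves matching hardness for Gaussian kernels (Theorem 3).

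## 2. Related Work

Alignment was introduced by Cristianini et al. (2001). Cortes et al. (2012) maximized its centered version over conic combinations of kernels. HSIC Lasso (Yamada et al., 2014) adds an $l_1$ penalty, and our relaxation (3) is a rescaled form of it.

Guarantees against the best $k$-subset typically depend on conditioning (Das & Kempe, 2011), as do those for anytime feature sequences (Hu et al., 2016). Gurumoorthy et al. (2019) study a set function of the same form as ours and bound the greedy path using restricted strong concavity. That bound tends to zero as two features approach duplicates. We rely instead on the self-regularizing effect of sign constraints, familiar from non-negative least squares (Slawski & Hein, 2013), and on Maurey's sampling argument (Pisier, 1981).

Nested solutions are the subject of incremental maximization. Bernstein et al. (2022) and Disser et al. (2023) treat accountable set functions, and Bienkowski et al. (2026) improve on the greedy ratio for submodular ones. These results impose no time limit. Our profiles are modeled on the separable instances of the first two papers, which have one region for each cardinality. Averaging over logarithmic scales, used in Theorem 1, is standard in online bidding (Chrobak et al., 2008).

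For monotone submodular functions the polynomial time threshold is $1-1/e$, with or without nesting (Nemhauser et al., 1978; Feige, 1998). Our reduction uses Feige's partition gadget, which has been adapted to other coverage objectives (Barman et al., 2020). We need a second moment bound for arbitrary weights, and we couple copies of the gadget at many scales.

## 3. Budgeted KTA

Let $\mathbf y$ be the centered label vector. Let $K_1,\dots,K_r$ be non-zero centered positive semidefinite Gram matrices, one per feature, scaled to unit Frobenius norm. Put
$$a_i=\frac{\mathbf y^\top K_i\mathbf y}{\|\mathbf y\|^2},\qquad M_{ij}=\langle K_i,K_j\rangle_F,\qquad \|\eta\|_M^2=\eta^\top M\eta,$$
and assume $a\ne0$. The score of a feature set $S$ is
$$f(S)=\max_{\eta\ne 0}\frac{(a^\top\eta)^2}{\|\eta\|_M^2}=\max_\eta\ \big(2a^\top\eta-\|\eta\|_M^2\big),\tag{1}$$
where $\eta\ge0$ is supported on $S$, and $f(\emptyset)=0$. The score does not depend on how the individual kernels are scaled. Write $f_k=\max_{|S|\le k}f(S)$.

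A *monotone path* is an ordering of the features, and $S_k$ denotes its first $k$ elements. Every nested family of sets extends to such an ordering. Our upper bounds therefore apply to every efficiently computable path that satisfies the monotonicity conjecture.

Ranking features by $a_i$ gives no constant ratio. Take centered orthonormal vectors $v_1,\dots,v_k$, real labels $\mathbf y=\delta v_1+\sum_i v_i$ with $\delta>0$, and kernels $v_iv_i^\top$, with $k$ copies of the first. The ranking selects the copies, and its ratio tends to $1/k$ as $\delta\to0$. The squared Euclidean version of Generalized $l_p$-KTA ranks these features in the same way.

Positive semidefinite matrices have non-negative inner products, so $M\ge0$ entrywise. Since $M_{ii}=1$,
$$\|\eta\|_2\le\|\eta\|_M\le\|\eta\|_1\qquad\text{for all }\eta\ge0.\tag{2}$$
For each integer $s\ge1$, let $\xi^s$ solve the convex program
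$$u_s=\max\{a^\top\xi:\ \xi\ge0,\ \|\xi\|_M\le1,\ \|\xi\|_1\le\sqrt s\}.\tag{3}$$
By (2), an $s$-sparse $\xi\ge0$ with $\|\xi\|_M=1$ is feasible. Together with rescaling of feasible points, this gives
$$f_s\le u_s^2,\quad u_1=\max_i a_i,\quad u_s\text{ is non-decreasing},\quad u_s^2/s\text{ is non-increasing}.\tag{4}$$

Known methods now give the two benchmarks in the table.

**Lemma 1.** *(1) For each $k$, a set with $|S|\le k$ and $f(S)\ge f_k/2$ can be found in deterministic polynomial time. (2) There exists a random ordering with $\mathbb Ef(S_k)\ge0.564f_k$ for all $k$.*

*Proof.* (1) Let $\lambda=\|\xi^k\|_1$. Draw $i_1,\dots,i_k$ independently from $\xi^k/\lambda$ and put $\hat\eta=(\lambda/k)\sum_je_{i_j}$. Then $\mathbb E\,a^\top\hat\eta=u_k$ and
$$\mathbb E\|\hat\eta\|_M^2\le1-1/k+\lambda^2/k\le2-1/k.$$
A fixed multiple of $\hat\eta$ therefore has expected objective at least $u_k^2/(2-1/k)$ in the second form of (1). The objective is quadratic in the draws, so they can be fixed one at a time by conditional expectations. The slack over $1/2$ absorbs the error in solving (3).

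(2) The optimal $\eta$ in the second form of (1) has $(M\eta)_i=a_i$ on its support. Thus $f(S)=\|\eta\|_M^2\ge\sum_i\eta_i^2$, and deleting coordinate $i$ costs $\eta_i^2$. Hence every non-empty $S$ contains an $i$ with $f(S\setminus\{i\})\ge(1-1/|S|)f(S)$. For every non-negative monotone set function with this property, Disser et al. (2023, Theorem 5) give a random ordering with $\mathbb Ef(S_k)\ge f_k/1.772$ for all $k$. □

## 4. Monotonic Paths & Schedules

A monotone path cannot take back features acquired for a smaller budget. The following problem isolates this constraint.

A *profile* $P$ consists of integers $0=k_0<k_1<\dots<k_L$ and positive numbers $u_1,\dots,u_L$. It represents $L$ solutions, or *scales*, of which the $g$-th has size $k_g$ and score $u_g^2$. The value of taking $m_g$ samples from each scale $g$ is defined, for $m\in\mathbb R_+^L$, by
$$\begin{aligned}\Gamma(m)&=\max_{\mu\ge0}\ 2\sum_gu_g\mu_g-\Big(\sum_g\mu_g\Big)^2-\sum_g\frac{k_g\mu_g^2}{m_g}\\&=\min_z\ z^2+\sum_g\frac{m_g}{k_g}(u_g-z)_+^2,\end{aligned}\tag{5}$$
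where $\mu_g=0$ if $m_g=0$.

The maximum is at most the minimum because $(\sum\mu_g)^2\ge2z\sum\mu_g-z^2$. At the minimizing $z$, the choice $\mu_g=(m_g/k_g)(u_g-z)_+$ gives equality and satisfies
$$\sum_g\mu_g=z,\qquad\sum_gu_g\mu_g=\Gamma(m).\tag{6}$$
By (5), $\Gamma$ is concave and non-decreasing, $\Gamma(0)=0$, and $\Gamma(be_g)=u_g^2\,b/(b+k_g)$.

A *schedule* is a list $x^1,\dots,x^L\in\mathbb R_+^L$ with $\|x^j\|_1=k_j-k_{j-1}$. Writing $m^g=\sum_{j\le g}x^j$, define
$$\operatorname{val}(P)=\max_{\text{schedules}}\ \min_g\frac{\Gamma(m^g)}{u_g^2},\qquad c^*=\inf_P\operatorname{val}(P).\tag{7}$$
A profile with one scale has value $1/2$. Several scales can force a smaller value, though not much smaller.

**Theorem 1.** $0.45<c^*<0.467$.

*Proof.* **Upper bound.** Take $k_g=4^{g-1}$ and $u_g=1.45^g$. For each integer $d$, put
$$J_d=\sum_{l\le d}(1.45^l-0.48)_+^2.$$
Use $z=0.48u_g$ in (5) to bound $\Gamma(m^g)$, and average over $g$. Every schedule satisfies
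$$\frac1L\sum_g\frac{\Gamma(m^g)}{u_g^2}\le0.48^2+\frac1L\sum_{j,i}\frac{x^j_i}{k_i}J_{i-j}\le0.48^2+\Big(\frac34+\frac1{4L}\Big)\max_d4^{-d}J_d.$$
We have $J_d=0$ for $d\le-2$. For $d=-1,0,1,2$, the values of $4^{-d}J_d$ are less than $0.176$, $0.3144$, $0.3139$ and $0.244$. For $d\ge3$ they are at most $2(1.45^2/4)^d<0.3$. Letting $L\to\infty$ gives $c^*\le0.2304+0.75\cdot0.3144=0.4662$.

**Lower bound.** Fix a profile. For $b>0$, let
$$h(b)=\max_g\frac{u_g^2\,b}{b+k_g},$$
and let $g(b)$ be the smallest maximizer. Put $\gamma=2.643$. At time $v$, our schedule samples the scale that is best for the larger budget $\gamma v$:
$$m^j=\int_0^{k_j}e_{g(\gamma v)}\,dv.$$
Fix $j$ and rescale so that $k_j=u_j=1$. Then $h\ge h_0$, where $h_0(b)=b/(1+b)$. Let primes denote derivatives in $\tau=\ln b$, and put $q=k_{g(b)}/(b+k_{g(b)})$. The function $h$ is continuous and piecewise smooth, with $h'=qh$ almost everywhere.

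Let $\Delta>0$ be a function on an interval $I\subset(-\infty,\ln\gamma]$ with $\int_I\Delta\,d\tau\le\gamma$. Then
$$m^j\ge\int_I\frac b\Delta\,e_{g(b)}\ \frac{\Delta\,d\tau}\gamma.$$
Monotonicity and concavity of $\Gamma$ give
$$\gamma\,\Gamma(m^j)\ge\int_I\frac{h\,\Delta}{1+(\Delta-1)q}\,d\tau.\tag{8}$$
For any real $t$, the inequality $1/x\ge2t-t^2x$ for $x>0$ yields
$$\frac\Delta{1+(\Delta-1)q}\ge A+Bq,\qquad A=\Delta t(2-t),\quad B=\Delta(1-\Delta)t^2.\tag{9}$$

We form $I$ from four consecutive pieces, positioned by the third.

1. On a piece of length $1/2$, take $\Delta=1/2$ and $t=1$. Here we lower $B$, letting it rise linearly from $0$ to $1/4$. The inequality in (9) still holds.
2. On a piece of length $\ln(15/7)$, take $\Delta=1/2$ and let $t$ rise from $1$ to $23/15$ according to $t'=2-t$.
3. For $7/16\le b\le3/2$, take $\Delta=8b/7$ and $t=7(1+b)/(15b)$.
4. Finally, take $t=7/9$ and let $\Delta$ fall from $12/7$ to $1$ according to $d\tau=-\frac7{11}(2-1/\Delta)\,d\Delta$.

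This choice is admissible. The last piece ends at
$$b=\tfrac32\exp\!\big(\tfrac7{11}(\tfrac{10}7-\ln\tfrac{12}7)\big)<2.6421,$$
and
$$\int_I\Delta\,d\tau=\tfrac14+\tfrac12\ln\tfrac{15}7+\tfrac{17}{14}+\tfrac{60}{77}<2.625.$$

The function $B$ is continuous and vanishes at both ends of $I$. Differentiation shows that $B'=A$ on pieces 1, 2 and 4. On piece 3 we have $A\ge0$, and $B$ is a positive multiple of $(1/b-8/7)(1+b)^2$. The derivative of this expression in $b$ is $(1+b)\big((b-1)/b^2-16/7\big)<0$. Thus $A\ge B'$ throughout. Combining (8) and (9), and integrating by parts twice,
$$\gamma\,\Gamma(m^j)\ge\int_I(Ah+Bh')=\int_I(A-B')h\ge\int_I(A-B')h_0=\int_I(Ah_0+Bh_0').$$
The last integrand equals $(Bh_0)'$ on pieces 1, 2 and 4, and $8b/15$ on piece 3. Pieces 1 and 2 together contribute $161/900$, piece 3 contributes $17/30$, and piece 4 contributes $4/9$. The total is $1.19$, so $c^*\ge1.19/2.643>0.45$. □

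## 5. Efficient Path Generation Algorithm

The programs (3) attach the profile $(s,u_s)_{s=1}^r$ to a data set. In a schedule for this profile, each $x^j$ is a probability vector. A *draw from $x$* picks a scale $s$ with probability $x_s$. It then picks feature $i$ with probability $\xi^s_i/\sqrt s$, and no feature with the remaining probability.

> **Algorithm 1: Monotone path by scheduled sampling**
>
> **Input:** $a$ and $M$.
>
> 1. Solve (3) for $s=1,\dots,r$.
> 2. Solve the concave maximization problem in (7) for the resulting profile.
> 3. Make independent draws from $x^1,\dots,x^r$, in this order.
>
> **Output:** the features in order of first appearance, followed by those never drawn.

Consider any independent draws whose distributions sum to a vector $m$. Let $z$ be the minimizer in (5), and put $w_s=(u_s-z)_+/\sqrt s$. Set $Y_j=w_se_i$ if draw $j$ picks scale $s$ and feature $i$, and $Y_j=0$ if it picks no feature. Define
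$$\hat\eta=\sum_jY_j,\qquad F=2a^\top\hat\eta-\|\hat\eta\|_M^2.$$
By (1), the set of drawn features has score at least $F$.

**Lemma 2.** *We have $\mathbb EF\ge\Gamma(m)$. Suppose further that $u_1\le U$, $\Gamma(m)\le U^2$ and $\max_sw_s\le\delta U$, with $\delta\le1$. Then $\operatorname{Var}F\le C_0\delta U^4$ for an absolute constant $C_0$.*

*Proof.* With $\mu$ as in (6), $\mathbb E\hat\eta=\sum_s\mu_s\xi^s$. Hence $\mathbb E\,a^\top\hat\eta=\Gamma(m)$ and $\|\mathbb E\hat\eta\|_M\le z$. For $Q=\|\hat\eta\|_M^2$, independence gives
$$\mathbb EQ\le z^2+\sum_sm_sw_s^2=\Gamma(m).$$
This proves the first claim.

The terms $a^\top Y_j$ are independent and lie in $[0,\delta U^2]$, so $\operatorname{Var}(a^\top\hat\eta)\le\delta U^4$. Next let $Q_j=\|\hat\eta-Y_j\|_M^2$, which does not depend on draw $j$. Since $M\ge0$ entrywise,
$$0\le Q-Q_j\le2Y_j^\top M\hat\eta\le2\delta U\sqrt Q,\qquad\sum_jY_j^\top M\hat\eta=Q.$$
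The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{Var}Q\le\sum_j\mathbb E(Q-Q_j)^2\le4\delta U\,\mathbb EQ^{3/2}\le4\delta U(\operatorname{Var}Q+U^4)^{3/4}.$$
Thus $v=\operatorname{Var}Q/U^4$ satisfies $v\le4\delta(v+1)^{3/4}$. This bounds $v$ by an absolute constant, and substituting that bound gives $v=O(\delta)$. □

**Theorem 2.** *Fix $\varepsilon>0$. For arbitrary base kernels as in Section 3:*

*(1) Algorithm 1 runs in polynomial time and gives $\mathbb Ef(S_k)\ge(c^*-\varepsilon)f_k$ for all $1\le k\le r$.*

*(2) A deterministic polynomial time algorithm gives $f(S_k)\ge(c^*-\varepsilon)f_k$ for all $k_\varepsilon\le k\le r$, where $k_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Scale $a$ so that $u_1=1$. By (2), the feasible set of (3) contains the unit simplex and lies in the unit ball. By (4), $1\le u_s^2\le s$, so $\Gamma$ is 1-Lipschitz in the $l_1$ norm. Steps 1 and 2 can therefore be solved to any fixed relative accuracy in polynomial time. If $u_s$ denotes the value of the feasible point found, the relations in (4) hold up to factors arbitrarily close to one. We suppress these factors.

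(1) By Lemma 2, (7) and (4), $\mathbb Ef(S_k)\ge\Gamma(m^k)\ge c^*u_k^2\ge c^*f_k$.

(2) We insert a few extra draws, each from a single scale, to make the weights small. For each $l$ with $l^4\le r$, just before the $l^4$-th scheduled draw, insert enough that every scale $s\le l$ has received $l$ extra draws in total.

Fix $k$, let $l=\lfloor k^{1/4}\rfloor$, and consider all draws up to the $k$-th scheduled one. There are at most $k+\sqrt k$ of them, and their distributions sum to some $m\ge m^k$. Let $F_k$ be the associated variable and put $U^2=2u_k^2$. Then
$$c^*u_k^2\le\Gamma(m)\le\mathbb EF_k\le f_{2k}\le U^2.$$
For $s\le l$ we have $w_s^2\le\Gamma(m)/m_s\le U^2/l$. For $s>l$, (4) gives $w_s^2\le u_s^2/s\le u_l^2/l\le U^2/l$. Lemma 2 yields $\operatorname{Var}F_k=O(k^{-1/8}u_k^4)$.

Let $\mathcal K$ be the set of integers of the form $\lceil(1+\varepsilon)^j\rceil$ in $[\bar k,r]$, and put
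$$\Phi=\sum_{k\in\mathcal K}\frac{(F_k-\mathbb EF_k)^2}{u_k^4}.$$
The variance bounds decay geometrically, so $\mathbb E\Phi\le\varepsilon^2$ for some $\bar k$ depending only on $\varepsilon$. Expanding $\Phi$ gives polynomially many terms. Each involves at most four draws, and each draw has at most $r(r+1)$ outcomes. Conditional expectations of $\Phi$ can thus be computed in polynomial time. Fixing the draws one at a time, we obtain $\Phi\le\varepsilon^2$, and hence $F_k\ge(c^*-\varepsilon)u_k^2$ for all $k\in\mathcal K$.

Order the features by first appearance. Every budget $k'\le r$ above a constant depending on $\varepsilon$ has a $k\in\mathcal K$ with $k+\sqrt k\le k'\le(1+2\varepsilon)k$. By (4),
$$f(S_{k'})\ge F_k\ge\frac{c^*-\varepsilon}{1+2\varepsilon}\,f_{k'}.$$
Rescaling $\varepsilon$ completes the proof. □

When $r$ is too large to form $M$, a weaker guarantee is available from the rescaled greedy method (Jones, 1992; Petrova, 2016). Start at $\eta=0$. Choose the $i$ maximizing $d=a_i-(M\eta)_i$, add $d_+$ to $\eta_i$, and rescale $\eta$ so that $a^\top\eta=\|\eta\|_M^2$. Repeat, and order the features by first appearance. Each step reads one column of $M$.

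**Lemma 3.** *The greedy path satisfies $f(S_k)\ge0.33f_k$ for every $k$.*

*Proof.* Let $x_j=\|\eta\|_M/u_k$ after $j$ steps, so that the objective in (1) equals $x_j^2u_k^2$. We may assume $x_k<1$. For $j<k$ we have $(\xi^k)^\top(a-M\eta)\ge u_k(1-x_j)$, so the next step has $d\ge u_k(1-x_j)/\sqrt k$. It gains at least $d^2$, whence $x_{j+1}^2-x_j^2\ge(1-x_j)^2/k$. Therefore
$$\Psi(x)=\int_0^x\frac{2v\,dv}{(1-v)^2}=\frac{2x}{1-x}+2\ln(1-x)$$
grows by at least $1/k$ per step. Since $\Psi(0.575)<1$, we get $x_k^2>0.33$. □

## 6. Hardness of Monotonic Path Generation

Sampling from a relaxation may appear wasteful. We now show that, in the worst case, no efficient method does better.

**Theorem 3.** *Fix $c>c^*$ and $\bar k\ge1$. Consider data sets with balanced $\pm1$ labels and the centered Gaussian kernel $\exp(-(x_i-x_i')^2)$ on each feature $i$.*

*(1) If a deterministic polynomial time algorithm always finds an ordering with $f(S_k)\ge cf_k$ for all $k\ge\bar k$, then P = NP.*

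*(2) If a randomized polynomial time algorithm always achieves $\mathbb Ef(S_k)\ge cf_k$ for all $k\ge\bar k$, then NP = RP.*

*For $c>1/2$, the same conclusions hold even if the sets need not be nested.*

We use the regular form of Label Cover hardness (Arora et al., 1998; Raz, 1998; Feige, 1998). An instance is a biregular bipartite graph on $V\cup W$ with a map $\pi_{vw}:\Sigma_V\to\Sigma_W$ on each edge. A labeling satisfies the edge $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. For every $\delta>0$, with degrees and alphabet sizes depending only on $\delta$, it is NP-hard to distinguish two cases:

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most a $\delta$ fraction of the edges.

By taking disjoint copies, we may assume that $N=|V|\ge\bar k$.

The first lemma produces a single scale.

**Lemma 4.** *Fix $C\ge1$ and $\varepsilon\in(0,1)$, and take $\delta$ small enough. From a Label Cover instance one can construct, in polynomial time, a finite uniform probability space $\Omega$ and at least $N$ events $E_i$, each of probability $1/N$, with the following properties.*

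*In the Yes case, $N$ of the events partition $\Omega$. In the No case, for every $\eta\ge0$ with at most $CN$ non-zero entries, $X=\sum_i\eta_i1_{E_i}$ satisfies*
$$\mathbb EX^2\ge(1-\varepsilon)\big((\mathbb EX)^2+\|\eta\|_2^2/N\big).\tag{10}$$

*Proof.* Let $\Omega$ consist of the pairs $(w,\nu)$, where $w\in W$ and $\nu$ maps $\Sigma_W$ to the neighbors of $w$. For $v\in V$ and $\alpha\in\Sigma_V$, put
$$E_{v\alpha}=\{(w,\nu):\ w\sim v,\ \nu(\pi_{vw}(\alpha))=v\}.$$
By biregularity, this event has probability $1/N$. Under a satisfying labeling, all neighbors of $w$ project to the label $\beta$ of $w$. The point $(w,\nu)$ then lies in exactly one of the chosen events, namely that of the vertex $\nu(\beta)$.

In the No case, normalize so that $\mathbb EX=1$. Write $X=\sum_\beta X_\beta$, where $X_\beta(w,\nu)$ is the sum of $\eta_{v\alpha}$ over $v=\nu(\beta)$ and $\alpha\in\pi_{vw}^{-1}(\beta)$. Given $w$, the variables $X_\beta$ are independent. Each $(\nu(\beta),w)$ is a uniform edge, so
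$$\Lambda:=\sum_\beta\mathbb EX_\beta^2\ge\|\eta\|_2^2/N.$$
Put $H=1/\varepsilon$ and define
$$p_{w\beta}=\mathbb E[\min(X_\beta,H)\mid w],\qquad\sigma_w=\sum_\beta p_{w\beta},\qquad p_w=\max_\beta p_{w\beta}\le H.$$
Truncating the cross terms of $X^2$ gives
$$\mathbb EX^2\ge\Lambda+\mathbb E_w(\sigma_w^2-\sigma_wp_w).$$
Since $\min(x,H)\ge x-x^2/(4H)$, we have $\mathbb E_w\sigma_w\ge1-\Lambda/(4H)$. Also $\sigma^2-\sigma p\ge2\sigma-1-p-p^2/4$ for all real $\sigma$ and $p$. Hence
$$\mathbb EX^2\ge(1-\varepsilon/2)\Lambda+1-(1+H/4)\,\mathbb E_wp_w.\tag{11}$$

It remains to bound the last term. Label each $w$ by a $\beta_w$ attaining $p_w$, and let $\mathcal L_v=\{\alpha:\eta_{v\alpha}>0\}$. Then $\mathbb E_wp_w$ is at most $H$ times the fraction of edges with $\beta_w\in\pi_{vw}(\mathcal L_v)$.

The lists have average size at most $C$, so at most a $C/\ell$ fraction of edges have $|\mathcal L_v|>\ell$. Labeling each $v$ by a random element of its list shows that at most an $\ell\delta$ fraction have both $|\mathcal L_v|\le\ell$ and $\beta_w\in\pi_{vw}(\mathcal L_v)$. Taking $\ell=\sqrt{C/\delta}$ gives $\mathbb E_wp_w\le2H\sqrt{C\delta}$. For small $\delta$, (11) implies (10). □

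The next lemma combines independent copies to reproduce an arbitrary profile.

**Lemma 5.** *Fix a profile with rational $u_g$, and $\varepsilon>0$. For small enough $\delta$, a polynomial time reduction produces a data set as in Theorem 3, a number $\kappa>0$, and a partition of its $r\ge Nk_L$ features into $L$ groups, such that:*

*(1) In the Yes case, $f_{Nk_g}\ge(1-\varepsilon)\kappa u_g^2$ for all $g$.*

*(2) In the No case, $f(S)\le(1+\varepsilon)\kappa\,\Gamma(m)$ whenever $|S|\le Nk_L$ and $S$ has $Nm_g$ features in group $g$.*

*(3) In both cases, $f(S)\le(1+\varepsilon)\kappa\max_gu_g^2$ for all $S$.*

*Proof.* Apply Lemma 4 with $C=k_L$, and form the product space $\prod_g(\Omega\times[k_g])$. It has polynomial size because the profile is fixed. Group $g$ has one feature for each event $E_j$ and each $l\in[k_g]$. The event of this feature is that coordinate $g$ lies in $E_j\times\{l\}$, which has probability $1/(Nk_g)$.

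Given weights $\eta\ge0$, let $\eta^g$ be their restriction to group $g$, and let $X_g$ be the corresponding weighted sum of indicators. Put $X=\sum_gX_g$ and $\mu_g=\mathbb EX_g=\|\eta^g\|_1/(Nk_g)$. Define the idealized score
$$f^\circ(S)=\max_{\eta\ge0,\ \operatorname{supp}\eta\subseteq S}\ 2\sum_gu_g\mu_g-\mathbb EX^2.$$
Lemma 6 in Appendix A, with integers $b_i$ proportional to $u_g/k_g$ for $i$ in group $g$, supplies a data set on which $f=(1\pm O(\varepsilon))\kappa f^\circ$ for a known $\kappa$. After rescaling $\varepsilon$, it suffices to treat $f^\circ$.

In the Yes case, $Nk_g$ events of group $g$ partition the space. Giving each the weight $u_g$ yields the value $u_g^2$, which proves (1). Claim (3) follows from $\mathbb EX^2\ge(\sum_g\mu_g)^2$.

In the No case, apply (10) for each $l\in[k_g]$ and average. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb EX_g^2\ge(1-\varepsilon)\Big(\mu_g^2+\frac{\|\eta^g\|_2^2}{Nk_g}\Big)\ge(1-\varepsilon)\Big(\mu_g^2+\frac{k_g\mu_g^2}{m_g}\Big).$$
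The $X_g$ are independent, so
$$\mathbb EX^2\ge(1-\varepsilon)\bigg(\Big(\sum_g\mu_g\Big)^2+\sum_g\frac{k_g\mu_g^2}{m_g}\bigg).$$
Comparison with (5) gives $f^\circ(S)\le\Gamma(m)/(1-\varepsilon)$. □

*Proof of Theorem 3.* The value of a profile is continuous in the $u_g$, so some rational profile $P$ has $\operatorname{val}(P)<c$. The schedules form a compact convex set and $\Gamma$ is concave. The minimax theorem therefore gives a probability vector $\omega$ such that every schedule satisfies
$$\sum_g\omega_g\,\Gamma(m^g)/u_g^2\le\operatorname{val}(P).$$
Choose $\varepsilon$ with $(1+\varepsilon)\operatorname{val}(P)<(1-\varepsilon)c$. Run the assumed algorithm on the data set of Lemma 5, and let
$$T=\sum_g\frac{\omega_g\,f(S_{Nk_g})}{\kappa u_g^2}.$$
Convex programming computes $T$ to any fixed accuracy in polynomial time.

Every ordering defines a schedule: $Nx^j$ records the group counts in positions $Nk_{j-1}+1,\dots,Nk_j$. In the No case, therefore, $T\le(1+\varepsilon)\operatorname{val}(P)$ for every possible output. In the Yes case, $\mathbb ET\ge(1-\varepsilon)c$. A threshold between these two values decides Label Cover if the algorithm is deterministic.

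By Lemma 5(3), $T$ is bounded by a constant. A randomized algorithm thus exceeds the threshold with probability bounded away from zero in the Yes case, and never in the No case. This gives NP = RP.

For the last statement, use the profile with $L=k_1=u_1=1$. Its value is $1/2$, and only the budget $N$ is involved. □

## 7. Conclusions

For squared normalized alignment, the polynomial time approximation threshold of monotone feature selection paths is exactly $c^*$, under the standard complexity assumptions in Theorem 3. It lies strictly below the threshold $1/2$ for unrestricted paths. No efficiently solvable formulation can therefore make monotonicity free in the worst case. On the other hand, sampling from an $l_1$ relaxation on a suitable schedule keeps more than nine tenths of the unrestricted ratio, however redundant the features are.

These results concern alignment on the training sample and make no claim about test accuracy. We have no closed form for $c^*$. We also do not know whether a deterministic algorithm can attain it at budgets below $k_\varepsilon$. For a single deterministic path covering every budget, our guarantee is $0.33$.

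## A. Realization with Gaussian Kernels

**Lemma 6.** *Let $E_1,\dots,E_r$ be events of probability at least $1/R$ in a finite uniform space $\Omega$. Let $b_1,\dots,b_r$ be positive integers, and let $\varepsilon\in(0,1)$. In time polynomial in $|\Omega|$, $r$, $R$, $\max_ib_i$ and $1/\varepsilon$, one can construct a number $\sigma>0$ and a data set with balanced $\pm1$ labels and $r$ integer features whose centered, unscaled Gaussian Gram matrices $\bar K_i$ satisfy*
$$\mathbf y^\top\bar K_i\mathbf y=(1\pm\varepsilon)\,2b_i,\qquad\Big\|\sum_i\eta_i\bar K_i\Big\|_F=(1\pm\varepsilon)\,\sigma\sqrt{\mathbb EX^2}$$
*for all $\eta\ge0$, where $X=\sum_i\eta_i1_{E_i}$.*

*Proof.* Let $q=\lceil\max\{b_1,\dots,b_r,(6R/\varepsilon)^2\}\rceil$. Replicate the points of $\Omega$ equally so that $|\Omega|\ge q$. The samples come in pairs with opposite labels. Each $\omega\in\Omega$ has a block of $q$ pairs, and there are $q$ spare pairs. The sample size is $n=2q(|\Omega|+1)$.

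Feature $i$ partitions the samples into cells:

- the block of each $\omega\in E_i$ is one cell;
- the first $b_i$ spare pairs are split into singletons;
- every remaining pair is one cell.

Give feature $i$ the value $jn$ on its $j$-th cell. Its Gaussian Gram matrix is $B_i+D_i+Z_i$, where $B_i$ indicates pairs of samples in the same block cell and $D_i$ does the same for the other cells. We have $\|D_i\|_F\le\sqrt{2n}$, and the entries of $Z_i$ lie in $[0,e^{-n^2}]$.

The labels sum to zero on every cell except the $2b_i$ singletons. Centering does not change $\mathbf y$. Hence $|\mathbf y^\top\bar K_i\mathbf y-2b_i|\le n^2e^{-n^2}\le\varepsilon$, which proves the first estimate.

Put $\sigma=2q\sqrt{|\Omega|}$. Then $\langle B_i,B_j\rangle_F=\sigma^2\Pr(E_i\cap E_j)$, so $\|\sum_i\eta_iB_i\|_F=\sigma\sqrt{\mathbb EX^2}$. Let $\Pi$ be the centering projection. The matrix
$$B_i-\Pi B_i\Pi=(I-\Pi)B_i+\Pi B_i(I-\Pi)$$
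is a sum of two matrices of rank at most one, each of norm at most $\|B_i\|_{\rm op}=2q$. Therefore
$$\|\bar K_i-B_i\|_F\le4q+\sqrt{2n}+1\le6\sigma/\sqrt q\le\varepsilon\sigma/R.$$
Since $\sqrt{\mathbb EX^2}\ge\mathbb EX\ge\|\eta\|_1/R$, the triangle inequality gives the second estimate. □
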